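# Self-Similar Returns with Switching Volatility: A Sharp Threshold for Realized Quantile Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Realized quantiles enter realized GARCH quantile regression through two conditions: return distributions scale with the square root of time, and volatility is constant within each day. This paper asks whether the first condition implies the second. For a driftless Itô price, exact scaling makes every return a normal variance mixture with one mixing law $\mu$. We show that if the support of $\mu$ contains two positive points with ratio below $49+20\sqrt6$, then volatility can jump although the return over every subinterval of the day has exactly its constant-volatility distribution. The constant is sharp. Under a moment condition, finitely many jumps are impossible when all ratios exceed it, and a single jump is impossible at the threshold as well. The construction rests on a new embedding theorem, which gives a stopping time from which Brownian motion, viewed backwards, has a prescribed non-Brownian law at every lag. It follows that the identity linking the realized quantile to integrated volatility can fail under exact scaling.

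**Keywords:** Exceptional times, high-frequency financial data, realized quantile, square-root-of-time rule, value at risk

## 1 Introduction

Risk measures are often transferred between horizons by the square-root-of-time rule, although the rule is biased in standard models (Daníelsson and Zigrand, 2006). Dimitriadis and Halbleib (2022) used self-similarity to scale intraday sample quantiles into a daily *realized quantile*. Kim, Oh and Wang (2021) made this statistic a regressor in a quantile version of the realized GARCH model (Hansen, Huang and Shek, 2012), and Sasaki and Omori (2026) used it in expectile models. Gatta, Lillo and Mazzarisi (2025) examined the assumption empirically through the scaling of absolute moments.

Kim, Oh and Wang state self-similarity for one increment at a time, which is all that the scaling of quantiles and moments requires. They observe that it holds when volatility is constant within the day. They then use constancy to replace integrated volatility by the realized quantile. This raises a question: if the square-root-of-time rule is exact at every quantile level, every starting time and every horizon within a day, must volatility be constant?

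Earlier work treats stronger or weaker requirements. If all joint laws of the increments are spherically symmetric, the price is a Brownian motion with a random constant scale (Andreoli et al., 2012). If only increments starting at time zero are prescribed, there are many "fake" continuous martingales (Albin, 2008; Oleszkiewicz, 2008; Beiglböck et al., 2021). The closest to our setting are the regime-switching examples of Jourdain and Zhou (2020). These results do not prescribe increments with other starting times. Föllmer, Wu and Yor (2000) match all $k$-dimensional marginals of Brownian motion, but give up the martingale property. To our knowledge, the problem for martingales with all increments prescribed has not been studied.

We show that the answer is negative, and we find the exact boundary for volatility with a single jump. Specifically, we let volatility switch at a stopping time at which the return since any fixed earlier time has the same law in every regime. Regimes can then be exchanged without altering the law of any increment. Such times are exceptional for Brownian motion. At them, its apparent variance can be inflated or deflated by a factor of at most $5+2\sqrt6$, and the threshold is the square of this number.

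Section 2 sets up the model, Section 3 states the results, and Section 4 lists what remains open. Section 5 contains the proofs.

## 2 Self-similar realized quantile models

### 2.1 Realized GARCH models and the realized quantile

Kim, Oh and Wang (2021) model the daily log return by
$$
Y_i=h_i\epsilon_i,\qquad h_i=\omega+\gamma h_{i-1}+\alpha\sqrt{IV_{i-1}}+\beta\sqrt{OV_{i-1}},\qquad \int_{i-1}^i\sigma_t^2dt=h_i^2+D_i. \tag{2.1}
$$
Here the $\epsilon_i$ are i.i.d. and $D_i$ is a martingale difference. The term $IV_i$ is the integral of $\sigma^2$ over the trading session $[i-\lambda,i]$, and $OV_i$ is the squared overnight return.

Take $m$ equally spaced returns in the session, and multiply their sample $\tau$-quantile by $\sqrt m$. Let $RQ_{\tau,i}$ be the limit in probability as $m\to\infty$. Their real-realized quantile regression is derived from
$$
RQ_{\tau,i}=z_\tau\sqrt{IV_i}, \tag{2.2}
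$$
where $z_\tau=\Phi^{-1}(\tau)$ is the standard normal quantile. This identity holds when volatility is constant over the session.

### 2.2 Marginal self-similarity

On a single day, let
$$
X_t=\int_0^t\sqrt{v_s}\,dB_s,\qquad 0\le t\le1,
$$
where $B$ is a Brownian motion in some filtration, and $v\ge0$ is progressively measurable with $\int_0^1v_sds<\infty$ a.s. We call $X$ *marginally self-similar* if, for some $H$,
$$
\text{the law of }\ \frac{X_t-X_s}{(t-s)^H}\ \text{ is the same for all }0\le s<t\le1 \tag{2.3}
$$
and is not a point mass at zero. This is the self-similarity condition of Kim, Oh and Wang, strengthened so that the law does not depend on the starting time. Below, $Z$ denotes an independent standard normal variable.

**Proposition 1.** *Let $X$ be marginally self-similar.*

*(a) We have $H=1/2$, and there is a law $\mu$ such that $v_t\sim\mu$ for almost every $t$. The law in (2.3) is that of $\sqrt VZ$ with $V\sim\mu$.*

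*(b) Suppose that $v$ is independent of $B$, or that the law of the whole process $\{(X_{s+u(t-s)}-X_s)/\sqrt{t-s}\}_{0\le u\le1}$ does not depend on $(s,t)$. Then, almost surely, $v$ is constant outside a Lebesgue null set.*

**Remark 1.** We call $\mu$ the *mixing law*. Proposition 1 is elementary and serves to locate the problem. Scaling forces constant volatility when returns are Gaussian, when volatility is independent of the price shocks, or when entire paths scale. The remaining case is that of heavy-tailed returns whose volatility responds to the price.

## 3 Main results

Put
$$
\kappa_\pm=5\pm2\sqrt6,\qquad \rho_*=\kappa_+/\kappa_-=49+20\sqrt6\approx97.99 .
$$
The numbers $\kappa_\pm$ are the roots of $\kappa+\kappa^{-1}=10$.

### 3.1 Self-similar models with switching volatility

**Theorem 1.** *Suppose that the support of a law $\mu$ on $[0,\infty)$ contains points $0<a<b<\rho_*a$. Then there is a marginally self-similar $X$ with mixing law $\mu$ and*
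$$
v_t=V\,\mathbf 1\{t<T\}+V'\,\mathbf 1\{t\ge T\},
$$
*where $T$ is a stopping time and $P(0<T<1,\ V\ne V')>0$. Given $T<1$ and $(V,V')$, the time $T$ is uniform on $(0,1)$.*

**Remark 2.** The hypothesis holds whenever the support has an accumulation point in $(0,\infty)$. It covers Student $t$ returns and the shifted noncentral chi-squared mixing law in the simulations of Kim, Oh and Wang. It also covers two regimes whose volatilities differ by a factor below $5+2\sqrt6\approx9.9$.

**Corollary 1.** *Let $\mu$ be as in Theorem 1, with mean one. For any positive $(\omega,\gamma,\alpha,\beta)$, there is a continuous martingale satisfying (2.1), with $\epsilon_i\sim\sqrt VZ$ and $V\sim\mu$, that is marginally self-similar on each day given the preceding days. For every $\tau\neq1/2$, identity (2.2) fails on each day with a fixed positive probability.*

The switching time comes from the following embedding theorem. For an integer $d\ge7$, let $\zeta_d$ have density proportional to $\cos^d(u/\sqrt d)$ on $|u|<\pi\sqrt d/2$. Its law tends to $N(0,1)$ as $d\to\infty$.

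**Theorem 2.** *Suppose that $\kappa>0$ satisfies*
$$
\frac d{d-1}\left(\kappa+\kappa^{-1}\right)<10. \tag{3.1}
$$
*There is $p(\kappa)>0$ with the following property. For each $0<p\le p(\kappa)$, some filtered space carries a Brownian motion $B$ and a stopping time $T\in(0,1)\cup\{\infty\}$ such that, for every $s\in[0,1)$,*
$$
P\left(T\in dt,\ \frac{B_T-B_s}{\sqrt{T-s}}\in dy\right)=p\,dt\,P(\sqrt\kappa\,\zeta_d\in dy),\qquad s<t<1. \tag{3.2}
$$
*The number $p(\kappa)$ and the law of $(B,T)$ depend measurably on the parameters.*

**Remark 3.** Pitman and Tang (2014) study which path laws occur in Brownian motion at random times. Our proof borrows two established ideas. One is the Ornstein–Uhlenbeck description of exceptional times, familiar from slow points (Davis, 1983; Greenwood and Perkins, 1983). The other is the use of rooted measures and truncation in multiplicative chaos (Shamov, 2016; Berestycki, 2017).

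The additional difficulty is that a stopping time requires a *bounded* total chaos mass, while ordinary truncation destroys the exact laws in (3.2). We generate the backward path by randomly rotating a uniform point on a sphere, and we truncate only the rotations. This leaves every marginal intact.

### 3.2 Conditions that force constant volatility

**Assumption 1.** The process $v$ is right-continuous and piecewise constant on $[0,1)$, with $N<\infty$ jumps. With $\bar v=\sup_{t<1}v_t$, we have $E[\{(1+N)(1+\bar v)^2\}^{1+\delta}]<\infty$ for some $\delta>0$.

**Remark 4.** Jump times and sizes may depend on the price in any adapted way. If $X$ is marginally self-similar and $N\le1$, then $\bar v\le v_0+v_{1-}$. The moment condition then asks only that $\mu$ have a moment of some order above two.

**Theorem 3.** *Let $X$ be marginally self-similar with mixing law $\mu$, and let Assumption 1 hold. Then $v$ is almost surely constant in each of the following cases.*

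*(a) Any two positive points $a<b$ of the support of $\mu$ satisfy $b>\rho_*a$.*

*(b) Any two such points satisfy $b\ge\rho_*a$, and $N\le1$ a.s.*

*(c) The process counting the jumps of $v$ has an absolutely continuous compensator.*

Theorems 1 and 3(b) give a complete answer for a single jump.

**Corollary 2.** *Let $\mu$ have a finite moment of some order above two. The following are equivalent.*

*(i) There is a marginally self-similar $X$ with mixing law $\mu$ whose volatility is piecewise constant, jumps at most once, and jumps with positive probability.*

*(ii) The support of $\mu$ contains points $0<a<b<(49+20\sqrt6)\,a$.*

**Remark 5.** Part (c) explains why familiar regime-switching models provide no example. Switching driven by an intensity cannot scale exactly, however the intensity depends on past prices.

## 4 Conclusion

Exact scaling of all return distributions is strictly weaker than constant volatility, and it does not by itself justify replacing integrated volatility by the realized quantile. For piecewise constant volatility, the boundary between the two conditions lies at the variance ratio $49+20\sqrt6$.

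Theorem 3 does not cover infinitely many switches, or several switches at the critical ratio. Also, Theorem 1 is an existence result, and its proof gives no useful numerical bound on the switching probability. We do not know whether that probability can be one when several jumps are allowed, or whether there are examples with continuous volatility.

## 5 Proofs

The index $k$ is a positive integer. The letter $C$ denotes a finite constant that may depend on fixed parameters, but not on $k$ or on the integer $L$ used below. For a continuous path $w$ on $\mathbb R$, set
$$
U^t_x(w)=e^{x/2}\{w(t)-w(t-e^{-x})\},\qquad x\ge0 .
$$
Under two-sided Wiener measure $\mathbb W$, each $U^t$ is a stationary Ornstein–Uhlenbeck (OU) process. Its generator is $\mathcal L=\frac12\partial_u^2-\frac12u\partial_u$, and its invariant density is the standard normal density $\varphi$. Given $U^t$ on $[0,k]$ and the increments outside $[t-1,t]$, the path on $[t-e^{-k},t]$ is a Brownian bridge.

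We use the following standard consequence of Girsanov's theorem and Itô's formula. Let $f$ be a smooth positive probability density on an open interval $J$. Suppose that the diffusion with generator $\frac12\partial_u^2+\frac12(\log f)'\partial_u$ never leaves $J$. Put
$$
\psi=\sqrt{f/\varphi},\qquad g=-\frac{\mathcal L\psi}{\psi}=\frac{u^2}8-\frac14-\frac{(\sqrt f)''}{2\sqrt f}.
$$
On $[0,k]$, the stationary law of this diffusion has density
$$
M_k(u)=\psi(u_0)\psi(u_k)\exp\left\{\int_0^kg(u_x)dx\right\}\mathbf 1\{u_x\in J\text{ for all }x\le k\} \tag{5.1}
$$
with respect to the stationary OU law.

### 5.1 Proof of Proposition 1

By the Lebesgue differentiation and Fubini theorems, for almost every $s$,
$$
h^{-1}\int_s^{s+h}(\sqrt{v_u}-\sqrt{v_s})^2du\to0\quad\text{a.s. as }h\downarrow0 .
$$
For such $s$, the variable $(X_{s+h}-X_s)/\sqrt h$ converges in law to $\sqrt{v_s}Z$. Under (2.3), $H<1/2$ would contradict tightness, and $H>1/2$ would give $X\equiv0$. Hence $H=1/2$, and the law in (2.3) is that of $\sqrt{v_s}Z$. Its characteristic function determines the Laplace transform of $v_s$, which proves (a).

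In both cases of (b) we have $\int_0^1v_tdt\sim\mu$. In the first case this follows from $X_1\sim(\int_0^1v_tdt)^{1/2}Z$. In the second, the quadratic variation $(t-s)^{-1}\int_s^tv_udu$ has a fixed law, and we let $t\downarrow s$. Thus $E\exp(-\int_0^1v_tdt)=E\int_0^1e^{-v_t}dt$, and the equality case of Jensen's inequality gives (b). ∎

### 5.2 Proofs of Theorem 1 and Corollary 1

**Proof of Theorem 1.** We use Theorem 2, which is proved in Section 5.3. Let $c=\sqrt{ab}$. Both $c/a$ and $c/b$ lie in $(\kappa_-,\kappa_+)$. So for large $d$, condition (3.1) holds at $\kappa=c/v$ for all $v$ near $a$ or $b$. For small $p>0$, the restriction of $\mu$ to
$$
\mathcal A=\{v>0:\ c/v\text{ satisfies (3.1) and }p(c/v)\ge p\}
$$
is therefore nonzero and not concentrated at one point.

At time zero, draw independent $V\sim\mu$ and $V'\sim\mu(\cdot\mid\mathcal A)$. If $V\in\mathcal A$, draw $(B,T)$ from Theorem 2 with parameters $c/V$ and $p$. Otherwise let $B$ be a Brownian motion and $T=\infty$. Then $B$ is a Brownian motion in the filtration that also contains $(V,V')$ from the start. Define $v$ as in the statement. Given $T<1$, the variables $V,V',T$ are independent, $T$ is uniform, and $V$ and $V'$ have the same nondegenerate law.

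Fix $s<t$. We compare $X_t-X_s$ with $\sqrt V(B_t-B_s)$, which has the required law. The two variables agree on $\{T\ge t\}$. On $\{T<t\}$, condition on $(V,V',T)$. By (3.2) and the strong Markov property, $X_t-X_s$ then has the law of
$$
\begin{cases}\sqrt{V'(t-s)}\,Z,& T\le s,\\[2pt] \sqrt{c(T-s)}\,\zeta_d+\sqrt{V'(t-T)}\,Z,& s<T<t.\end{cases}
$$
The conditional law of $\sqrt V(B_t-B_s)$ is given by the same formula with $V$ in place of $V'$. Since $(V,T)$ and $(V',T)$ have the same law on $\{T<t\}$, the two increments have the same law. ∎

**Proof of Corollary 1.** Take independent copies $(X^{(i)},v^{(i)})$ of the process in Theorem 1, and a constant $h_1>0$. Recursively define $h_i$ by (2.1) and set $X_{i-1+t}-X_{i-1}=h_iX^{(i)}_t$. Then (2.1) holds with $\epsilon_i=X^{(i)}_1$ and $D_i=h_i^2(\int_0^1v^{(i)}_tdt-1)$, and the conditional scaling is immediate.

With a fixed positive probability, volatility jumps during the session. Let $r$ be the fraction of the session before the jump, which is conditionally uniform on $(0,1)$. Put $a_1=\lambda h_i^2V$ and $a_2=\lambda h_i^2V'\ne a_1$, so that $IV_i=s(r):=ra_1+(1-r)a_2$. The law of large numbers for the Brownian increments holds uniformly over the split point. Hence $RQ_{\tau,i}$ is the $\tau$-quantile of $rN(0,a_1)+(1-r)N(0,a_2)$, and (2.2) requires
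$$
r\,\Phi\big(z_\tau\sqrt{s(r)/a_1}\big)+(1-r)\,\Phi\big(z_\tau\sqrt{s(r)/a_2}\big)=\tau .
$$
The left side is analytic on the half-line $\{r:s(r)>0\}\supset[0,1]$. It tends to $1/2\neq\tau$ at the finite endpoint of that half-line. So the equation has only finitely many solutions in $[0,1]$, and $r$ avoids them almost surely. ∎

### 5.3 Proof of Theorem 2

We build a path with the desired backward laws at a uniform random time. We then show that, after conditioning on an event that preserves those laws, the path has a bounded density with respect to Wiener measure.

**Step 1: the backward path.** Let $\ell=\sqrt{d\kappa}$, and let $f\propto\cos^d(u/\ell)$ be the density of $\sqrt\kappa\zeta_d$ on $J=(-\pi\ell/2,\pi\ell/2)$. Let $R$ be a Brownian motion on the rotation group $SO(d+2)$, started at the identity. Normalize it so that $R_xz$ is a spherical Brownian motion for each $z$ on the unit sphere $\mathbb S^{d+1}$. Define
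$$
u^z_x=\ell\arcsin\{(R_{x/\ell^2}z)_1\},
$$
where the subscript 1 denotes the first coordinate. This multiple of the latitude has generator $\frac12\partial_u^2+\frac12(\log f)'\partial_u$ and does not reach the endpoints of $J$ from inside. Rotations are isometries, so
$$
\sup_{x\ge0}|u^z_x-u^{z'}_x|\le\ell\,\mathrm{dist}(z,z'). \tag{5.2}
$$
Let $\xi$ be uniform on the sphere and independent of $R$. Then $u^\xi$ is stationary with likelihood ratio (5.1). Moreover,
$$
\text{given }R,\text{ each }u^\xi_x\text{ still has density }f. \tag{5.3}
$$

Define $w^z(0)=0$ and $w^z(-r)=-\sqrt r\,u^z_{\log(1/r)}$ for $0<r\le1$, so that $U^0(w^z)=u^z$. Outside $[-1,0]$, continue $w^z$ with independent Brownian increments, the same for all $z$.

Let $w^{z,k}$ be $w^z$ with the piece on $[-e^{-k},0]$ replaced by its linear interpolation plus a rescaled independent standard Brownian bridge $B^\circ$. The law of $w^{\xi,k}$ has density $M_k(U^0)$ with respect to $\mathbb W$, and
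$$
\|w^{\xi,k}-w^z\|_\infty\le\ell\,\mathrm{dist}(\xi,z)+e^{-k/2}(\pi\ell+\|B^\circ\|_\infty). \tag{5.4}
$$

**Step 2: a regularized likelihood.** For this $f$,
$$
g(u)=\frac{u^2}8-\frac14+\frac1{4\kappa}-\frac{d-2}{8\kappa}\tan^2(u/\ell).
$$
Thus $g$ is bounded above and tends to $-\infty$ at the endpoints of $J$. We have $\int\tan^2(u/\ell)f(u)du=1/(d-1)$ and $u^2\le\ell^2\tan^2(u/\ell)$. Hence (3.1) gives
$$
\int gf\le\vartheta_0:=\frac18\left\{\frac d{d-1}(\kappa+\kappa^{-1})-2\right\}\in(0,1).
$$
Put $\vartheta=(1+\vartheta_0)/2$. Extend $\psi$ by zero outside $J$. It is then of class $C^3$, because $d\ge7$. For any continuous real path $u$, define
$$
g_x=\frac{-\mathcal L\psi}{\psi+e^{-x}},\qquad \widetilde M_k=\{\psi(u_k)+e^{-k}\}\exp\int_0^kg_x(u_x)dx,
$$
$$
A_k=1\vee\max_{1\le j\le k}e^{-\vartheta j}\widetilde M_j,\qquad \widehat M_k=\widetilde M_k/A_k .
$$
A superscript $t$ indicates evaluation at $u=U^t(w)$. We need three properties.

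(P1) *We have $0<\widehat M_k\le e^{\vartheta k}$, and $\widehat M_k$ is a supermartingale under the OU law.* By Itô's formula, the continuous-time version of $\widetilde M$ has drift $-e^{-x}\exp\int_0^xg_y(u_y)dy\le0$. Dividing by the adapted nondecreasing sequence $A_k$ preserves the supermartingale property.

(P2) *We have $M_k\le C_0A_k\widehat M_k$, where $C_0=\|\psi\|_\infty\exp(\sup_Jg^+/\psi)<\infty$.* Indeed, on $J$ we have $g-g_x=ge^{-x}/(\psi+e^{-x})\le e^{-x}g^+/\psi$.

(P3) *The map $w\mapsto\log\widehat M^t_k(w)$ is $Ce^{3k}$-Lipschitz in the supremum norm.* This follows from $|g_x'|\le Ce^{2x}$ and $|\psi'|/(\psi+e^{-k})\le Ce^k$, since $U^t_x$ is $2e^{x/2}$-Lipschitz in $w$.

**Step 3: concentration under Wiener measure.** Put
$$
Z_k(w)=\int_{-1}^0\widehat M^t_k(w)dt,\qquad\Lambda_k=\log\frac{1+Z_{k+1}}{1+Z_k},\qquad\eta_k=e^{\{\vartheta(k+1)-k\}/4}.
$$
We claim that, whenever $\eta=\eta_k\le1/2$,
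$$
\mathbb W(\Lambda_k>3\eta)\le2e^{-1/\eta}. \tag{5.5}
$$

Let $\mathcal G_s$ be generated by the increments of $w$ before time $s$. The variable $\widehat M^t_{k+1}-\widehat M^t_k$ is $\mathcal G_t$-measurable. The field $\mathcal G_{t-e^{-k}}$ is contained in the one generated by $\mathcal G_{t-1}$ and $(U^t_x)_{x\le k}$, and $\mathcal G_{t-1}$ is independent of $U^t$. So (P1) gives
$$
E_{\mathbb W}[\widehat M^t_{k+1}-\widehat M^t_k\mid\mathcal G_{t-e^{-k}}]\le0 .
$$

Cut $[-1,0]$ into consecutive intervals of length $e^{-k}$, the last possibly shorter. Let $\Delta_j$ be the integral of $\widehat M^t_{k+1}-\widehat M^t_k$ over the $j$th interval. The $\Delta_j$ with even $j$ are supermartingale differences, and so are those with odd $j$. Also,
$$
|\Delta_j|\le\eta^4,\qquad\sum_j\Delta_j^2\le\eta^4(Z_k+Z_{k+1}).
$$
Set $y_j=\Delta_j/\eta^2$. Since $e^{y-y^2}\le1+y$ for $|y|\le1/2$, the exponential of $\sum(y_j-y_j^2)$ over either parity class has mean at most one. By Markov's inequality, $\sum_j(y_j-y_j^2)\le2/\eta$ outside an event of probability $2e^{-1/\eta}$. In that case
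$$
Z_{k+1}-Z_k\le2\eta+\eta^2(Z_k+Z_{k+1}),
$$
and so $\Lambda_k\le\log\{(1+2\eta)/(1-\eta^2)\}\le3\eta$. This proves (5.5).

**Step 4: bounds that are uniform over the sphere.** We show that, almost surely,
$$
\sup_{k,z}Z_k(w^z)<\infty\qquad\text{and}\qquad\sup_{k,z}A_k(u^z)<\infty. \tag{5.6}
$$

Let $E_k$ be the event that $\Lambda_k(w^z)>4\eta_k$ for some $z$. It is independent of $(\xi,B^\circ)$. Suppose that $E_k$ occurs, that $\xi$ is within $e^{-4k}$ of such a $z$, and that $\|B^\circ\|_\infty\le1$. By (5.4) and (P3), for large $k$,
$$
|\Lambda_k(w^{\xi,8k})-\Lambda_k(w^z)|\le Ce^{-k}\le\eta_k .
$$
A spherical cap of radius $e^{-4k}$ has measure at least $e^{-4k(d+1)}/C$. Since $M_{8k}\le Ce^{Ck}$, inequality (5.5) yields
$$
P(E_k)\le Ce^{4k(d+1)}P\{\Lambda_k(w^{\xi,8k})>3\eta_k\}\le Ce^{Ck}e^{-1/\eta_k}.
$$
The sequence $\eta_k$ decays geometrically, so these probabilities are summable. The Borel–Cantelli lemma, together with $\sum\eta_k<\infty$ and $Z_k\le e^{\vartheta k}$, gives the first part of (5.6).

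For the second part, choose a Lipschitz function $\chi$ with values in $[0,1]$ and compact support in $J$, such that $\chi=1$ on $\{g\ge0\}$ and $\int\chi gf<\vartheta$. Then
$$
g_x\le\chi g+Ce^{-x}\quad\text{on }\mathbb R .
$$
To see this, use $g_x\le g$ where $g\ge0$. Elsewhere use $g_x\le\chi g_x$, and note that $|g_x-g|\le Ce^{-x}$ on the support of $\chi$.

By the ergodic and Fubini theorems, almost surely $k^{-1}\int_0^k(\chi g)(u^z_x)dx\to\int\chi gf$ for almost every $z$. By (5.2), these averages are equicontinuous in $z$, so the convergence is uniform. Hence $\sup_ze^{-\vartheta k}\widetilde M_k(u^z)\to0$, which completes the proof of (5.6).

Let $K$ be the least positive integer for which the event $G$, that both suprema in (5.6) are at most $K$, has probability at least $1/2$. This event depends only on $R$ and on the Brownian increments over $[-2,-1]$.

**Step 5: a bounded density.** Let $T_0$ be an independent uniform variable on $(0,1)$, and set
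$$
\widetilde B_t=w^\xi(t-T_0)-w^\xi(-T_0).
$$
Define $\widetilde B^k$ in the same way from $w^{\xi,k}$. Given $T_0=t$, the law of $\widetilde B^k$ has density $M^t_k$ with respect to $\mathbb W$. On $G$,
$$
A^{T_0}_k(\widetilde B^k)\le K,\qquad\int_0^{T_0}\widehat M^s_k(\widetilde B^k)ds\le K+1.
$$
The first bound holds because the bridge does not change $U^{T_0}$ on $[0,k]$. For the second, the bridge does not affect the integrand when $s\le T_0-e^{-k}$, and the rest of the integral is at most $e^{-k}e^{\vartheta k}\le1$.

Let $F\ge0$ be a bounded continuous function on $C[0,1]$. By (P2),
$$
E[F(\widetilde B^k);G]\le C_0K\,E_{\mathbb W}\left[F\int_0^1\widehat M^t_k\,\mathbf 1\left\{\int_0^t\widehat M^s_kds\le K+1\right\}dt\right]\le C_0K(K+1)\,E_{\mathbb W}F .
$$
As $k\to\infty$, $\widetilde B^k\to\widetilde B$ uniformly. From now on, restrict all paths to $[0,1]$. Let $\Pi$ be the law of $(\widetilde B,T_0)$ given $G$, and let $\Pi_1$ be its first marginal. We have proved that
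$$
p(\kappa)\,\Pi_1\le\mathbb W,\qquad\text{where }p(\kappa)=\{2C_0K(K+1)\}^{-1}.
$$

**Step 6: the stopping time.** For $p\le p(\kappa)$, give $(B,T)$ the probability law
$$
p\,\Pi+(\mathbb W-p\,\Pi_1)\otimes\delta_\infty .
$$
Then $B$ has law $\mathbb W$. We have $(\widetilde B_{T_0}-\widetilde B_s)/\sqrt{T_0-s}=u^\xi_x$ with $x=-\log(T_0-s)$. Since $\xi$ is independent of $(R,G,T_0)$, property (5.3) gives (3.2).

Take the smallest filtration to which $B$ is adapted and for which $T$ is a stopping time. Fix $t<1$. Let $F_1,F_2,F_3$ be bounded functions of the path up to $t$, of $T$, and of the increments after $t$, respectively. Under $\Pi$, the increments after $T_0$ are independent Brownian increments. Therefore
$$
E[F_1F_2F_3;T\le t]=E[F_1F_2;T\le t]\,EF_3 .
$$
Subtracting the case $F_2=1$ from $E[F_1F_3]=EF_1\,EF_3$ gives the corresponding factorization on $\{T>t\}$. Thus $B$ is a Brownian motion in this filtration, and hence in its usual augmentation.

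Finally, the paths and functionals above are jointly measurable in $\kappa$ and the driving variables. So $K$, $C_0$ and $\Pi$ are measurable in $\kappa$. ∎

### 5.4 Proof of Theorem 3

We begin with two lemmas under $\mathbb W$. For $\kappa>0$ and $t\in[0,1]$, put
$$
\bar S_k(t)=\frac1k\int_0^k(U^t_x)^2dx,\qquad b_\kappa=\frac{1-\kappa^{-2}}8,\qquad\Sigma^\kappa_k(t)=b_\kappa k\{\bar S_k(t)-\kappa\}.
$$
Apply (5.1) with $f$ the $N(0,\kappa)$ density, and call the resulting stationary Gaussian law $Q$. Here
$$
g(u)=b_\kappa(u^2-\kappa)+I(\kappa),\qquad I(\kappa)=(\kappa+\kappa^{-1}-2)/8 .
$$
The quantity $I(\kappa)$ is the Donsker–Varadhan rate of $N(0,\kappa)$ for the OU process, and $I(\kappa_\pm)=1$. For any event $F$ determined by $U=U^t$ on $[0,k]$,
$$
E_{\mathbb W}[e^{\Sigma^\kappa_k(t)};F]=e^{-I(\kappa)k}E_Q[\psi(U_0)^{-1}\psi(U_k)^{-1};F]\le e^{-I(\kappa)k}. \tag{5.7}
$$
The last step uses the Cauchy–Schwarz inequality and $E_Q\psi(U_0)^{-2}=1$.

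Let $\mathcal T_k\subset[0,1]$ be a grid with at most $2k^4e^k$ points and mesh at most $k^{-4}e^{-k}$. Write $t_k$ for a grid point nearest to $t$. By Lévy's modulus of continuity and Fernique's theorem, there is a variable $\Gamma$ with all moments such that
$$
\|U^t-U^{t_k}\|_{L^2[0,k]}\le\Gamma k^{-3/2}\qquad\text{for all }t\text{ and }k. \tag{5.8}
$$

**Lemma 1.** *Almost surely, for all $t\in[0,1]$,*
$$
\kappa_-\le\liminf_k\bar S_k(t)\le\limsup_k\bar S_k(t)\le\kappa_+ .
$$
*Moreover, $\Xi=\sup_{k,t}\bar S_k(t)$ has moments of all orders.*

*Proof.* By (5.7), the probability that $\Sigma^\kappa_k(t)\ge0$ for some $t\in\mathcal T_k$ is at most $2k^4e^{-(I(\kappa)-1)k}$. This is summable when $\kappa\notin[\kappa_-,\kappa_+]$. The first claim follows from the Borel–Cantelli lemma and (5.8). For $\kappa\ge20$, the sum over $k$ is at most $Ce^{-\kappa/8}$ with $C$ independent of $\kappa$. With (5.8), this gives the second claim. ∎

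The next lemma is needed only at the critical ratio.

**Lemma 2.** *Let $\kappa\in\{\kappa_-,\kappa_+\}$ and $a>0$. For every sufficiently large fixed integer $q$,*
$$
\mathbb W\left(\sup_{t\in[0,1]}\sum_{i=1}^{2q}\Sigma^\kappa_{iL}(t)>-\log L\right)=O(L^{-a})\qquad\text{as }L\to\infty.
$$

*Proof.* Drop the superscript $\kappa$ and set $a'=a+5$. Outside an event of probability $O(L^{-a})$, the following two statements hold. First, by (5.8) and Lemma 1,
$$
|\Sigma_j(t)-\Sigma_j(t_k)|\le C\Gamma\sqrt\Xi/k\le1\qquad\text{for all }t,\ k\ge L,\ j\le k .
$$
Second, by (5.7) and a union bound, $\Sigma_{iL}(t)\le a'\log L$ for all $t$ and all $i\le2q$.

If the sum in the lemma then exceeds $-\log L$, at least $q$ of its terms exceed $-2a'\log L$. So there are multiples $k_1<\dots<k_q=k\le2qL$ of $L$, and a point of $\mathcal T_k$, at which the event
$$
F=\{|\Sigma_{k_j}|\le3a'\log L\text{ for }j=1,\dots,q\}
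$$
occurs.

Under $Q$, condition on $U$ at all integer times. The integrals of $U^2$ over unit intervals become independent. Each is the squared $L^2$ norm of a Gaussian bridge with a fixed nonzero covariance operator. Isolating the top eigendirection shows that its characteristic function at $y$ has modulus at most $(1+cy^2)^{-1/4}$, where $c>0$ does not depend on the mean. By Fourier inversion, a sum of at least $L$ such integrals has density at most $C/\sqrt L$. Applying this to the $q$ independent blocks gives $Q(F)\le(C\log L/\sqrt L)^q$.

The quantity $E_Q[\psi(U_0)^{-2}\psi(U_k)^{-2}]$ is a Gaussian integral that tends to one as $U_0$ and $U_k$ decorrelate. So the equality in (5.7) and the Cauchy–Schwarz inequality give
$$
\mathbb W(F)\le Ce^{-k}L^{3a'}(\log L/\sqrt L)^{q/2}.
$$
Sum over $\mathcal T_k$ and over the at most $4^q$ choices of indices. The result is $O(L^{-a})$ once $q>4(4+3a'+a)$. ∎

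**Proof of Theorem 3.** Extend $B$ independently to negative times. Sums over $T$ run over the jump times of $v$ in $(0,1)$, and $\Delta v_T=v_T-v_{T-}$.

**Step 1: a fourth-moment identity.** By Proposition 1 and right-continuity, $v_t\sim\mu$ for every $t<1$. Hence all values of $v$ lie in the support of $\mu$ a.s. Let $m_2=\int v^2d\mu$. Itô's formula gives
$$
3m_2(t-s)^2=E(X_t-X_s)^4=6\int_s^tE[v_u(X_u-X_s)^2]du .
$$
The integrand is right-continuous, so $E[v_t(X_t-X_s)^2]=m_2(t-s)$ for all $s\le t<1$. Integration by parts gives
$$
v_t(X_t-X_s)^2=\int_s^tv_u^2du+2\int_s^tv_u(X_u-X_s)dX_u+\sum_{s<T\le t}\Delta v_T(X_T-X_s)^2 .
$$
By Assumption 1 and the Burkholder–Davis–Gundy and Hölder inequalities, the stochastic integral is a martingale and the sum is absolutely integrable. The first term on the right has mean $m_2(t-s)$. Therefore
$$
E\sum_{s<T\le t}\Delta v_T(X_T-X_s)^2=0\qquad\text{for all }s\le t<1. \tag{5.9}
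$$

For fixed $s$, this says that a finite signed measure in the variable $T$ vanishes. We may thus insert any bounded weight depending on $(s,T)$ and integrate over $s$. Define
$$
S_k(t;X)=\frac1k\int_0^t\mathbf 1\{r\ge e^{-k}\}\frac{(X_t-X_{t-r})^2}{r^2}dr .
$$
We obtain
$$
E\sum_{T>\varepsilon}\Delta v_T\,S_k(T;X)=0\qquad\text{for all }k\text{ and all }\varepsilon\in[0,1). \tag{5.10}
$$

Volatility is constant just before each jump, and $0\le\bar S_k(t)-S_k(t;B)\le\lceil\log(1/t)\rceil\,\Xi/k$. Hence, at each jump,
$$
S_k(T;X)-v_{T-}\bar S_k(T)\to0. \tag{5.11}
$$

**Step 2: domination.** Let $B'$ be an independent Brownian motion, and put $c^j_t=(2^{-j}v_t)\wedge1$ for $j\ge1$. By Lévy's characterization, both processes
$$
B^{j,\pm}=\int\sqrt{c^j}\,dB\pm\int\sqrt{1-c^j}\,dB'
$$
are Brownian motions. On $\{\bar v\le2^j\}$ we have $X=2^{j/2}(B^{j,+}+B^{j,-})/2$. Let $\Xi^{j,\pm}$ be the corresponding variables from Lemma 1. Then $\Xi^*=\sum_jj^{-2}(\Xi^{j,+}+\Xi^{j,-})$ has all moments, and
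$$
\sup_{k,t}S_k(t;X)\le C(1+\bar v)\log^2(2+\bar v)\,\Xi^*.
$$
By Assumption 1 and Hölder's inequality, the sums in (5.10) are dominated by one integrable variable.

**Step 3: part (c).** The set $\{(t,\omega):S_k(t;B)\not\to1\}$ is predictable, because each $S_k(\cdot\,;B)$ is continuous and adapted. By the ergodic theorem, it is $dt\times P$-null. If the compensator is absolutely continuous, almost surely no jump falls in this set. Then (5.10) and (5.11) give $E\sum_Tv_{T-}\Delta v_T=0$. Since $v_0$ and $v_{1-}$ both have law $\mu$, we also have $E\sum_T(v_T^2-v_{T-}^2)=0$. Thus $E\sum_T(\Delta v_T)^2=0$, which proves (c).

**Step 4: part (a).** In cases (a) and (b), the support of $\mu$ is countable. Define an absolutely continuous function $\Psi$ with $\Psi(0)=0$ as follows. On each gap $(a,b)$ between consecutive support points, set $\Psi'=(\kappa_+a+\kappa_-b)/2$. Elsewhere set $\Psi'=0$. On each gap,
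$$
\kappa_+a\le\Psi'\le\kappa_-b,
$$
with strict inequalities in case (a). Also, $0\le\Psi(v)\le v^2$ on the support.

Let $\kappa_T=\kappa_+$ at an upward jump and $\kappa_T=\kappa_-$ at a downward jump. An upward jump crosses only gaps with $a\ge v_{T-}$, and a downward jump crosses only gaps with $b\le v_{T-}$. In both cases,
$$
\Psi(v_T)-\Psi(v_{T-})\ge\kappa_Tv_{T-}\Delta v_T,
$$
strictly in case (a). Summed over $T>\varepsilon$, the left side equals $\Psi(v_{1-})-\Psi(v_\varepsilon)$, which has mean zero. Therefore
$$
E\sum_{T>\varepsilon}\kappa_Tv_{T-}\Delta v_T\le0. \tag{5.12}
$$
In case (a) with $\varepsilon=0$, this inequality is strict unless $N=0$ a.s.

On the other hand, Lemma 1 and (5.11) give $\limsup_k\Delta v_TS_k(T;X)\le\kappa_Tv_{T-}\Delta v_T$ at each jump. By (5.10), Step 2 and the reverse Fatou lemma, the expectation in (5.12) is nonnegative. Hence $N=0$ a.s., which proves (a).

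**Step 5: part (b).** With at most one jump, $S_k(T;X)=v_{T-}S_k(T;B)$ exactly. Fix $\varepsilon\in(0,1)$ and let
$$
Y=\mathbf 1\{\varepsilon<T<1\}\,v_{T-}\Delta v_T/b_{\kappa_T}\ge0,
$$
with $Y=0$ if there is no jump. Subtract (5.12) from (5.10), multiply by $k$, and use the bound preceding (5.11). This gives
$$
E[Y\,\Sigma^{\kappa_T}_k(T)]\ge-C\qquad\text{for all }k. \tag{5.13}
$$

Let $F_L$ be the union of the two exceptional events of Lemma 2. Since $|\Sigma_k^{\kappa_\pm}|\le Ck(1+\Xi)$,
$$
\sum_{i=1}^{2q}E[Y\,\Sigma^{\kappa_T}_{iL}(T)]\le-E[Y;F_L^c]\log L+CL\,E[Y(1+\Xi);F_L].
$$
The variable $Y(1+\Xi)$ has a finite moment of some order above one. So, by Hölder's inequality, the last term tends to zero when the exponent $a$ in Lemma 2 is large enough. If $EY>0$, the right side tends to $-\infty$, contradicting (5.13).

Thus $Y=0$ a.s. for every $\varepsilon$. Any jump must therefore start from zero, and so is upward. Since $Ev_{1-}=Ev_0$, there are no jumps. ∎
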